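# Sharp Worst-Case Limits of Scale Normalization for Hypergraph Embeddings with Hyperlink Random Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hypergraph model with hyperlink random effects, node embeddings are defined only after the latent space is given a scale. Li, Wu, Xu and Zhu (2026) allow any affine-equivariant scale functional of the random-effect law to set this scale. We determine what the best choice can achieve when the law is nonparametric. We study the logistic inner-product model in fixed dimension, with bounded, well-conditioned node parameters and a law restricted only by a tail bound and a nondegenerate covariance. Errors are worst-case and measured up to rotation. The functional does not vary with the numbers $n$ of nodes and $m$ of hyperlinks.

Let $\omega(n)/\sqrt n$ be nondecreasing and $\omega(n)/n$ nonincreasing. Some scale functional identifies the embeddings to accuracy $O(e^{-\omega(n)})$ if and only if $\sum_n\omega(n)/n^2<\infty$. Estimation has a different threshold. With $m=\lceil e^{\omega(n)}\rceil$, some functional permits error $m^{-1/2+o(1)}$ if $\sum_n\sqrt{\omega(n)}/n^{3/2}<\infty$, and otherwise none permits any polynomial rate in $m$. The lower bounds assume no continuity of the functional. The upper bounds use an explicit functional and a search-based estimator, for which $\log m\,(\log\log m)^{2+\epsilon}$ nodes suffice. In contrast, under tails of exponent $p>2$, covariance normalization leaves a worst-case error of order at least $(\log n)^{2-p}$ for every $m$.

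## 1 Introduction

A hypergraph lists groups of entities that occur together, such as the diagnoses of a patient or the ingredients of a recipe. Li et al. (2026) explain each group by a hyperlink random effect that interacts with low-dimensional node embeddings. An affine change of the random effect can be absorbed into the node parameters. They remove this freedom by requiring $\mathcal S(P)=I_d$, where $P$ is the random-effect law and $\mathcal S$ is any equivariant scale functional. Their algorithms take $\mathcal S$ to be the covariance.

Three questions remain. First, their recovery theorem concerns finite-dimensional families of laws and assumes identification, so it does not cover the unrestricted laws that motivate score-based effects. Second, their simulations include heavy tails, and binary data say little about the extreme values that contribute to a covariance. Third, there are many robust alternatives to the covariance, so a lower bound for one functional does not show a limit of the framework.

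We address these questions by optimizing over all scale functionals. The table shows the worst-case distance between normalized embeddings that generate the same hyperlink distribution on $n$ nodes, in the bounded, well-conditioned setting of Section 2.

| Normalization | Tails | Worst-case ambiguity |
|---|---|---|
| Covariance (Cui and Xu, 2026) | sub-Gaussian | $O(e^{-c\log^2n})$ |
| Covariance (Proposition 3.1) | exponent $p>2$ | at least $c(\log n)^{2-p}$ |
| Windowed functional (Section 3) | either | $O(e^{-n/\log^{1+\epsilon}n})$ |
| Every fixed scale functional | either | not $O(e^{-cn/\log n})$ for any $c>0$ |

### 1.1 Related work

**Latent models with unrestricted laws.** Haberman (2005) described identification problems in item response models with an unconstrained ability distribution. The closest work to ours is Cui and Xu (2026). They prove that exact identification fails for almost every parameter, and they obtain the first row of the table. Their bound also covers intercepts and some other links, but fixes the covariance normalization. Wu et al. (2024) study hypergraph embeddings with bounded fixed effects. We are not aware of an earlier bound that applies to every equivariant normalization.

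**Bias reduction.** Chernozhukov et al. (2013) study how identified sets shrink with panel length, and Dhaene and Weidner (2023) construct approximate moment conditions. Beyhum et al. (2026) obtain exponentially small bias for average effects under regularity conditions, for example analytic effects on a compact latent space. Our Lemma B.3 adapts the idea of evaluating a Taylor expansion on independent parts of the data; see Koltchinskii and Li (2023). Here the nodes are not replicates and their parameters are unknown.

**Moment matching and quasi-analyticity.** Duality between moment matching and polynomial approximation is a standard source of lower bounds (Lepski et al., 1999). The effective degree $\sqrt{n\log m}$ for binomial mixtures appears in Vinayak et al. (2019). We extend the duality argument to a nonlinear target with no regularity. Our first series comes from the Denjoy–Carleman theorem. The second is analogous to Täcklind's (1936) uniqueness condition for the heat equation.

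### 1.2 Contribution and organization of the paper

We make three contributions. First, we give a necessary and sufficient condition on the identification rates that scale normalization can attain. Second, we find the stricter condition for polynomial-rate estimation. Third, we construct functionals and estimators that meet these conditions with all node parameters unknown.

Section 2 states the model and the two theorems. Section 3 treats the covariance and presents the construction. Section 4 discusses limitations. The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

## 2 Embedding Recovery under a General Scale Functional

Each hyperlink has an independent random effect $f\sim P$ in $\mathbb R^d$. Given $f$, its incidence indicators are independent, with
$$
v_i\sim\mathrm{Bernoulli}\{\sigma(\eta_i(f))\},\qquad \eta_i(f)=z_i^\top f+\alpha_i,\qquad i\in[n],
$$
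where $\sigma(x)=1/(1+e^{-x})$. Write $Z=(z_1,\dots,z_n)^\top$ and call $\beta=(Z,\alpha)$ the *design*. Let $q_\theta$ be the law of one hyperlink under $\theta=(\beta,P)$.

Fix $d\ge1$, $p\in(2,\infty]$ and any sufficiently large constant $L\ge L_0(d,p)$. The parameter space is $\Theta_n=\mathcal B_n\times\mathcal P$, where
$$
\mathcal B_n=\{\beta:\ \|z_i\|\le L,\ |\alpha_i|\le L\ \text{for all } i,\quad Z^\top Z\succeq nL^{-2}I_d\},
$$
$$
\mathcal P=\{P:\ \mathrm{Cov}(P)\succeq L^{-2}I_d,\quad P(\|f\|>t)\le(L/t)^p\ \text{for all } t>0\}.
$$
For $p=\infty$, the tail bound is replaced by $2e^{-t^2/L^2}$.

A *scale functional* assigns a positive-definite matrix to each law with finite nonsingular covariance, and satisfies
$$
\mathcal S(\text{law of }Af+a)=A\,\mathcal S(\text{law of }f)\,A^\top
$$
for all invertible $A$ and all $a$. Nothing else is assumed. Imposing $\mathcal S(P)=I_d$ turns the embeddings into $Z_{\mathcal S}(\theta)=Z\mathcal S(P)^{1/2}$, up to rotation. We therefore use the loss
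$$
\mathrm{Err}(X,Y)=n^{-1/2}\min_{O^\top O=I_d}\|XO-Y\|_F .
$$
It is no larger than the sign-aligned loss of Li et al., so lower bounds carry over to that loss. Define the *ambiguity* and the *minimax risk* by
$$
\Delta_n(\mathcal S)=\sup_{\theta,\theta'\in\Theta_n:\ q_\theta=q_{\theta'}}\mathrm{Err}\big(Z_{\mathcal S}(\theta),Z_{\mathcal S}(\theta')\big),\qquad
R_{m,n}(\mathcal S)=\inf_{\widehat Z}\sup_{\theta\in\Theta_n}\mathbb E_\theta\,\mathrm{Err}\big(\widehat Z,Z_{\mathcal S}(\theta)\big).
$$
The infimum is over possibly randomized estimators based on $m$ hyperlinks. The triangle inequality gives $R_{m,n}\ge\Delta_n/2$.

A *rate function* is a map $\omega:[1,\infty)\to(0,\infty)$ with $\omega(t)/\sqrt t$ nondecreasing and $\omega(t)/t$ nonincreasing. Examples are the positive multiples of $\omega_a(t)=t/\log^a(t+e^{2a})$, for $a>0$.

**Theorem 2.1 (Identification).** *Let $\omega$ be a rate function.*

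*(a) If $\sum_n\omega(n)/n^2=\infty$, then every scale functional satisfies*
$$\limsup_{n\to\infty} e^{\omega(n)}\Delta_n(\mathcal S)=\infty.$$

*(b) If the series converges, there is a scale functional with $\Delta_n(\mathcal S)=O(e^{-\omega(n)})$.*

**Theorem 2.2 (Estimation).** *Let $\omega$ be a rate function and $m_n=\lceil e^{\omega(n)}\rceil$.*

*(a) If $\sum_n\sqrt{\omega(n)}/n^{3/2}=\infty$, then for every scale functional and every $a>0$,*
$$\limsup_{n\to\infty} m_n^{a}\,R_{m_n,n}(\mathcal S)=\infty.$$

*(b) If the series converges, there is a scale functional with*
$$\sup_{n'\ge n}R_{m_n,n'}(\mathcal S)\le m_n^{-1/2+o(1)}.$$

In both parts (b), the functional depends only on $d,p,L,\omega$, and its eigenvalues are bounded above and away from zero on $\mathcal P$.

For $\omega_a$, the first series converges exactly when $a>1$, and the second exactly when $a>2$. Taking $a=2+\epsilon/2$ and using $m_{n+1}=O(m_n)$ gives a single functional with
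$$
R_{m,n}(\mathcal S)\le m^{-1/2+o(1)}\quad\text{uniformly over } n\ge\log m\,(\log\log m)^{2+\epsilon}.
$$
Taking $a=2$ gives a sequence with $n\sim\log m\,(\log\log m)^2$ along which no functional has a polynomial rate. Along that same sequence, Theorem 2.1(b) gives ambiguity $O(1/m)$. Ambiguity far below the sampling scale therefore does not imply accurate estimation.

## 3 Identification and Estimation under Particular Scale Functionals

**The covariance.** Under polynomial tails, the usual normalization is far from these limits.

**Proposition 3.1.** *If $p<\infty$, there is $c>0$ such that $\Delta_n(\mathrm{Cov})\ge c(\log n)^{2-p}$ for all large $n$.*

The $t_4$ mixtures simulated by Li et al. satisfy the tail bound with $p=4$. Over that class, no estimator of the covariance-normalized embeddings has worst-case error $o(1/\log^2n)$, however many hyperlinks it sees.

**A windowed functional.** We average over the affine coordinate systems in which the central part of $P$ looks standardized. Obtaining equivariance by averaging over a group goes back to Pitman (1939).

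Let $\chi$ take values in $[0,1]$, equal one on $[-1,1]^d$, and vanish outside $[-2,2]^d$. Appendix B.1 matches its smoothness to $\omega$. For any vector $x$, write $\tilde x=(1,x^\top)^\top$. With $x=A^{-1}(f-a)$, set
$$
M(P,A,a)=\mathbb E_P[\chi(x/r)\,\tilde x\tilde x^\top],\qquad W(P,A,a)=\big(\varepsilon-\|M(P,A,a)-I_{d+1}\|\big)_+ ,
$$
$$
\mathcal S_\chi(P)=\iint W(P,A,a)\,AA^\top\,\frac{dA\,da}{|\det A|^{d+1}}. \tag{1}
$$
The constant $\varepsilon$ is small and $r$ is large. If the integral is not finite and positive definite, put $\mathcal S_\chi(P)=\mathrm{Cov}(P)$. This exception never occurs on $\mathcal P$.

The substitution $(A,a)\mapsto(BA,Ba+a_0)$ preserves the measure in (1). Hence $\mathcal S_\chi$ is a scale functional.

**Estimation.** The functional (1) depends on $P$ only through smooth, compactly supported test functions. For each pair of candidate designs, we construct statistics that estimate the corresponding expectations with very small bias when *either* design is correct. Two models that agree on the means of these statistics must then have close normalized embeddings. The estimator searches for a model whose means match the sample means.

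## 4 Conclusion

Over the class $\Theta_n$, two convergence criteria describe what scale normalization can achieve. They are the same for sub-Gaussian tails and for every tail exponent $p>2$. The windowed functional meets both criteria, while the covariance can be logarithmically slow.

The results have several limitations. The lower bounds use designs with repeated embeddings, and particular designs may be easier. Parts (a) exclude rates along the whole sequence, but do not give a bound at each $n$. They do not cover normalizations that vary with $n$ or use the node parameters. Bounded intercepts exclude sparse hypergraphs. Finally, our estimator uses exhaustive search, and we make no claim about the EM algorithms of Li et al.

## References

- Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
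- Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.
- Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.
- Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.
- Haberman, S. J. (2005). Identifiability of parameters in item response models with unconstrained ability distributions. ETS Research Report RR-05-24.
- Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.
- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.
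- Li, Z., Wu, S., Xu, G. and Zhu, J. (2026). Hypergraph representation learning with hyperlink random effects. arXiv:2610.04640.
- Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30.
- Täcklind, S. (1936). Sur les classes quasianalytiques des solutions des équations aux dérivées partielles du type parabolique. *Nova Acta Regiae Societatis Scientiarum Upsaliensis* 10.
- Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- Wu, S., Xu, G. and Zhu, J. (2024). A general latent embedding approach for modeling non-uniform high-dimensional sparse hypergraphs with multiplicity. arXiv:2410.12108.

## Appendix A. Theoretical Analysis of the Lower Bounds

Constants $c,C>0$ may change from line to line and never depend on $m$ or $n$. We use Markov's inequality $\|Q'\|_{[0,1]}\le2k^2\|Q\|_{[0,1]}$ for polynomials of degree at most $k$, and Bernstein's inequality $\|Q'\|_\infty\le k\|Q\|_\infty$ for trigonometric polynomials of degree at most $k$.

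We also use the Denjoy–Carleman theorem (Hörmander, 1990, Theorems 1.3.5 and 1.3.8). Let $\Lambda_l$ be positive and nondecreasing. Consider smooth functions on $\mathbb R$ that satisfy $\|F^{(l)}\|_\infty\le C(C\Lambda_l)^l$ for some $C$ and all $l\ge1$.

- **(DC1)** If $\sum_l1/\Lambda_l=\infty$, any such function that vanishes to infinite order at a point is zero.
- **(DC2)** If $\sum_l1/\Lambda_l<\infty$, some such function has values in $[0,1]$, equals one on $[-1,1]$, and vanishes outside $[-2,2]$.

### A.1 A rigidity lemma

Let $\gamma=N(0,1)$. For $s\in\{1,\sqrt2\}$, let $V_{k,s}$ be the space of polynomials of degree at most $k$ in $\sigma(sx)$. Distances are taken in $L^1(\gamma)$, and $h\perp V$ means $\int hg\,d\gamma=0$ for all $g\in V$. Throughout this subsection, positive numbers $w_j$ and positive integers $k_j$ satisfy
$$
\sqrt2\,w_j\le w_{j+1}\le2w_j,\qquad k_j\le k_{j+1}\le2k_j,\qquad \sum_{j\ge1}w_j/k_j=\infty. \tag{2}
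$$

**Lemma A.1.** *If $g\in L^1(\gamma)$ and $\mathrm{dist}(g,V_{k_j,s})=O(e^{-w_j/2})$ for both values of $s$, then $g$ is constant almost everywhere.*

*Proof.* Fix $s$. Taking differences of successive approximants, write $g(x)=\sum_jQ_j(\sigma(sx))$ in $L^1(\gamma)$, where $\deg Q_j\le k_j$ and the $j$th term has norm at most $Ce^{-w_j/4}$.

By Markov's inequality, $|Q_j|\ge\frac12\|Q_j\|_{[0,1]}$ on a subinterval of $[0,1]$ of length $1/(4k_j^2)$. Its middle half is at distance at least $1/(16k_j^2)$ from $0$ and $1$. Under $\gamma$, the variable $\sigma(sx)$ therefore falls there with probability at least $\exp\{-C\log^2(2k_j)\}$. Since $\log^2(2k_j)=O(j^2)=o(w_j)$, we obtain
$$
\|Q_j\|_{[0,1]}\le Ce^{-w_j/5}.
$$
Repeated use of Markov's inequality shows that $G_s=\sum_jQ_j$ lies in $C^\infty[0,1]$.

We now have $G_1(\sigma(x))=G_{\sqrt2}(\sigma(\sqrt2x))$ for all $x$. Subtract the common limit at $-\infty$, so that both functions vanish at zero. Suppose $G_1$ has a zero of finite order $a\ge1$ there. Then both sides have exact order $e^{ax}$ as $x\to-\infty$. So $G_{\sqrt2}$ has a zero of finite order $a'$ with $a=\sqrt2a'$, which is impossible for integers. Thus $F(t)=G_1(\sin^2t)$ vanishes to infinite order at zero.

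Bernstein's inequality gives $\|F^{(l)}\|_\infty\le C\sum_i(2k_i)^le^{-w_i/5}$ for $l\ge1$. Let $j=j(l)$ be the least index with $w_j\ge l$. For $i>j$, (2) gives
$$
k_i/k_j\le2^{i-j}\le(w_i/w_j)^2\le(w_i/l)^2.
$$
Since $\sup_{w>0}(w/l)^{2l}e^{-w/10}=(20/e)^{2l}$, it follows that $\|F^{(l)}\|_\infty\le C(Ck_{j(l)})^l$.

For large $j$, at least $w_j/4$ integers $l$ have $j(l)=j$. Hence $\sum_l1/k_{j(l)}=\infty$, and (DC1) gives $F=0$. ∎

Let $\mathcal H=\{h:0\le h\le4,\ \int h\,d\gamma=1\}$. It contains $h_0=1$ and $h_1(x)=2e^{-3x^2/2}$, the density of $N(0,1/4)$ with respect to $\gamma$.

**Lemma A.2.** *Let $\tau:\mathcal H\to\mathbb R$ be any map. Suppose that for all large $j$, both values of $s$, and all $h,h'\in\mathcal H$,*
$$
h-h'\perp V_{k_j,s}\quad\Longrightarrow\quad|\tau(h)-\tau(h')|\le C_0e^{-w_j}. \tag{3}
$$
*Then $\tau(h_0)=\tau(h_1)$.*

*Proof.* Suppose the two values differ.

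*Step 1: an endpoint bounded away from zero.* Given $j$, there is $g\in V_{k_j,1}$ with $1-h_1g\perp V_{k_j,1}$, because the Gram matrix of this space under $h_1\gamma$ is nonsingular. For small $\delta\in(0,1)$, the density $\bar h=h_1+\delta(1-h_1g)$ satisfies $\delta\le\bar h\le3$. Fix $j$ large enough that (3) gives $\tau(\bar h)\ne\tau(h_0)$, and then fix $\delta$. Put $\nu=\bar h-1$.

*Step 2: paths of indistinguishable moves.* Define
$$
\mathcal A_{j,s}=\{a\in L^\infty(\gamma):a\perp V_{k_j,s},\ \|a\|_\infty\le\delta2^{-j}\},\qquad N_j=\lceil e^{2w_j/3}\rceil .
$$
Choose $j_0\ge2$ so that (3) holds for $j\ge j_0$ and
$$
2C_0\sum_{j\ge j_0}N_je^{-w_j}<|\tau(\bar h)-\tau(h_0)|. \tag{4}
$$
We claim that, for every $K\ge j_0$, the function $\nu$ is outside the Minkowski sum $\mathcal C_K=\sum_{j=j_0}^K\sum_sN_j\mathcal A_{j,s}$.

Otherwise write $\nu=\sum N_ja_{j,s}$ with $a_{j,s}\in\mathcal A_{j,s}$. Start from $h_0$ and add $a_{j,s}$ at each of the times $1/N_j,2/N_j,\dots,1$, making simultaneous additions one at a time. At any stage at time $t$, the number of copies of $a_{j,s}$ already added is within one of $tN_j$. The current function is therefore within $2\sum_{j\ge2}\delta2^{-j}=\delta$ of $1+t\nu$, which takes values in $[\delta,3]$. So the path stays in $\mathcal H$, and it ends at $\bar h$. Summing (3) along the path contradicts (4).

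*Step 3: separation.* The set $\mathcal C_K$ is convex and weak-star compact. Hence some $g_K\in L^1(\gamma)$ satisfies
$$
\sup_{a\in\mathcal C_K}\int g_Ka\,d\gamma<\int g_K\nu\,d\gamma.
$$
The function $\nu$ and all members of $\mathcal C_K$ have mean zero. We may thus normalize $g_K$ to have mean zero and norm one. Using $\|\nu\|_\infty\le2$ and the duality formula for distance to a subspace, we get
$$
N_j\,\delta\,2^{-j}\,\mathrm{dist}(g_K,V_{k_j,s})\le2\qquad(j_0\le j\le K).
$$
These distances are therefore at most $Ce^{-w_j/2}$, uniformly in $K$.

For each $j$, all but finitely many $g_K$ are this close to a bounded subset of a finite-dimensional space. So a subsequence converges in $L^1(\gamma)$. Its limit has mean zero and norm one, yet is constant by Lemma A.1. This is a contradiction. ∎

### A.2 Proofs of Theorems 2.1(a) and 2.2(a)

Let $N=2^j$ and $n=dN$. Take $\alpha=0$, and give $N$ nodes each of the embeddings $se_1,e_2,\dots,e_d$. For $h\in\mathcal H$, let $P_h=(h\gamma)\otimes\gamma^{\otimes(d-1)}$. These laws have uniformly bounded densities and uniformly sub-Gaussian tails. The resulting models $\theta_h$ thus lie in $\Theta_n$ when $L\ge L_0$.

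Put $\tau(h)=\mathcal S(P_h)_{11}^{1/2}$. Equivariance gives $\tau(h_1)=\tau(h_0)/2\ne\tau(h_0)$. The first $N$ rows of $Z_{\mathcal S}(\theta_h)$ have length $s\tau(h)$, so
$$
|\tau(h)-\tau(h')|\le\sqrt d\ \mathrm{Err}\big(Z_{\mathcal S}(\theta_h),Z_{\mathcal S}(\theta_{h'})\big). \tag{5}
$$

*Identification.* If $h-h'\perp V_{N,s}$, then $q_{\theta_h}=q_{\theta_{h'}}$. If $\Delta_n(\mathcal S)=O(e^{-\omega(n)})$, then (5) gives (3) with $k_j=2^j$ and $w_j=\omega(2^j)$. Condition (2) follows from the definition of a rate function and Cauchy condensation. This contradicts Lemma A.2.

*Estimation.* The probability of any event for $N$ independent $\mathrm{Bernoulli}(\sin^2t)$ variables is an even trigonometric polynomial $\sum_{|l|\le N}c_le^{2\mathrm ilt}$. On the line $\operatorname{Im}t=y$, its modulus is at most
$$
(|\sin t|^2+|\cos t|^2)^N=\cosh^N(2y)\le e^{2Ny^2}.
$$
Shifting the contour to $|y|=|l|/(2N)$ gives $|c_l|\le e^{-l^2/(2N)}$. The terms with $|l|\le k$ form a polynomial of degree at most $k$ in $\sin^2t$. The other blocks of nodes are independent of the first, and their law does not depend on $h$. Consequently,
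$$
h-h'\perp V_{k,s}\quad\Longrightarrow\quad\mathrm{TV}(q_{\theta_h},q_{\theta_{h'}})\le4Ne^{-k^2/(2N)}.
$$

Take $k=k_j=\lceil\sqrt{2(d+1)N\omega(N)}\rceil$. Since $m_n\le2e^{d\omega(N)}$, this distance is at most $1/(2m_n)$ for large $j$. The two samples are then within total variation $1/2$. Le Cam's two-point inequality and (5) give $|\tau(h)-\tau(h')|\le4\sqrt d\,R_{m_n,n}(\mathcal S)$.

If $R_{m_n,n}(\mathcal S)=O(m_n^{-a})$, then (3) holds with $w_j=a\omega(2^j)$. Here $w_j/k_j\asymp\sqrt{\omega(2^j)/2^j}$, so (2) again follows by condensation. This contradicts Lemma A.2. ∎

### A.3 Proof of Proposition 3.1

Let $t=4\log n$, so that $\sigma(-t)\le n^{-4}$. By Markov's inequality, a polynomial $Q$ of degree at most $n$ varies by at most $2n^{-2}\|Q\|_{[0,1]}$ on subintervals of length $n^{-4}$. For $n\ge2$, this gives $\|Q\|_{[0,1]}\le2\sup_{|x|\le t}|Q(\sigma(x))|$, and then
$$
|Q(\sigma(-2t))-Q(\sigma(-t))|\le4n^{-2}\sup_{|x|\le t}|Q(\sigma(x))|.
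$$
By the Hahn–Banach and Riesz theorems, the difference on the left is represented by a signed measure $\nu$ on $[-t,t]$ of total variation norm at most $4n^{-2}$. Thus $\delta_{-2t}+\nu^-$ and $\delta_{-t}+\nu^+$ agree on $V_{n,1}$.

Normalize these two measures to have mass one, and symmetrize them about zero. They still agree on $V_{n,1}$ because $\sigma(-x)=1-\sigma(x)$. Mix each with $\gamma$, giving it weight $(2t)^{-p}$. The mixtures have uniformly bounded tails of exponent $p$. Their variances tend to one and differ by $(3+o(1))t^2(2t)^{-p}$.

Use the mixtures in place of $h\gamma$ and $h'\gamma$ in Section A.2, with $s=1$ and $d$ blocks of nearly equal size. The hyperlink laws coincide. The normalized embeddings in the first block differ in length by at least $ct^{2-p}$. ∎

## Appendix B. Construction Details and Proofs of the Upper Bounds

Throughout, $n$ is large. Put $b(t)=t$ for Theorem 2.1(b) and $b(t)=\sqrt{t\omega(t)}$ for Theorem 2.2(b). In either case, $x_j=\omega(2^j)/b(2^j)$ is nonincreasing and summable. In particular, $\omega(n)=o(n)$ and $b(n)=O(n)$. Also $\log n=o(\omega(n))$.

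### B.1 The window and the test functions

By dominated convergence, choose $j_i$ with $\sum_jx_{\max(j,j_i)}\le2^{-i}$. Then $y_j=\min\{1,\sum_{i\ge1}x_{\max(j,j_i)}\}$ is nonincreasing and summable, and $y_j/x_j\to\infty$.

For an integer $t\ge1$, set $\Lambda_t=t/y_j$, where $j\ge1$ is least with $t\le3\omega(2^j)$. The ratio $\Lambda_t/t$ is nondecreasing and at least one, and $\sum_t1/\Lambda_t\le C\sum_jy_j<\infty$.

From now on, let $l=\lceil2\omega(n)\rceil$. For $2^{j-1}<n\le2^j$, we have $\Lambda_l\le3\omega(2^j)/y_j$. Hence
$$
\Lambda_l=o(b(n)). \tag{6}
$$

Take $\chi_0$ from (DC2), and in any dimension let $\chi(x)=\prod_i\chi_0(x_i)$. For $I\subset[n]$ with $|I|\le2d+1$, call a function on $\mathbb R^I$ *admissible* if it has the form
$$
\phi(y)=\chi(By+a)\,Q(y),\qquad \deg Q\le2.
$$
Here $B$, $B^{-1}$, $a$ and the coefficients of the polynomial $Q$ are bounded by a constant depending only on $d,p,L$. This constant is taken large enough for the uses in Lemma B.2.

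The function $\phi\circ\mathrm{logit}$ is supported in a fixed compact subset of $(0,1)^I$. Let $\hat\phi(\xi)$, $\xi\in\mathbb Z^I$, be its Fourier coefficients.

**Lemma B.1.** *There is a constant $C_1$ such that every admissible $\phi$ satisfies*
$$
|\hat\phi(\xi)|\le C\exp\Big(-\frac{l\|\xi\|}{C_1\Lambda_l}\Big)\ \text{ for }\|\xi\|\le C_1\Lambda_l,\qquad \sum_{\|\xi\|>C_1\Lambda_l}|\hat\phi(\xi)|\le Cn^{2d+1}e^{-l}.
$$

*Proof.* To compute a derivative of order $t$ of $\phi\circ\mathrm{logit}$ at a point of its support, we may replace $\chi$ by its Taylor polynomial of degree $t$. At a complex displacement $w$, this polynomial is bounded by $Ce^{C\Lambda_t\|w\|}$. The modified function is therefore holomorphic and bounded by $Ce^{Ct}$ on a polydisc of radius $ct/\Lambda_t\le c$. Cauchy's estimate bounds the derivative by $C(C\Lambda_t)^t$.

Integration by parts now gives $|\hat\phi(\xi)|\le C\{C_1\Lambda_t/(e\|\xi\|)\}^t$ for a suitable $C_1\ge1$. For the first claim, take $t=\lfloor l\|\xi\|/(C_1\Lambda_l)\rfloor$ and use $\Lambda_t\le t\Lambda_l/l$. The case $t=0$ is trivial. For the second, take $t=l\ge2d+2$, sum over $\xi$, and use (6). ∎

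### B.2 Test functions control the normalized embeddings

A *frame* for $\beta$ is a set $J$ of $d$ nodes with $(\det Z_J)^2\ge(2L^2)^{-d}$. For a frame, $\|Z_J^{-1}\|\le C$.

After any $n/(2L^4)$ or fewer nodes are deleted, the remaining Gram matrix is at least $n(2L^2)^{-1}I_d$. By the Cauchy–Binet formula, the remaining nodes contain a frame.

Call $I$ *regular* for $(\beta,\beta')$ if $|I|\le2d+1$ and both $Z_I^\top Z_I$ and $Z_I'^\top Z_I'$ are at least $c_0I_d$. The constant $c_0=c_0(d,p,L)>0$ is taken sufficiently small. Write $\eta_I=(\eta_i)_{i\in I}$.

**Lemma B.2.** *For suitable $\varepsilon,r$ depending only on $d,p,L$, we have $cI_d\preceq\mathcal S_\chi(P)\preceq CI_d$ on $\mathcal P$. Moreover, suppose that $\theta,\theta'\in\Theta_n$ satisfy*
$$
|\mathbb E_P\,\phi(\eta_I(f))-\mathbb E_{P'}\,\phi(\eta'_I(f))|\le\delta \tag{7}
$$
*for all regular $I$ and admissible $\phi$. Then $\mathrm{Err}(Z_{\mathcal S_\chi}(\theta),Z_{\mathcal S_\chi}(\theta'))\le C\delta$.*

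*Proof.* On $\mathcal P$, the variable $\|f\|^2$ is uniformly integrable and $cI\preceq\mathbb E\tilde f\tilde f^\top\preceq CI$.

Suppose $W(P,A,a)>0$. The upper left entry of $M$ gives $\mathbb E[1-\chi(x/r)]<\varepsilon$. For small $\varepsilon$, the eigenvalues of
$$
\mathbb E[\chi(x/r)\tilde f\tilde f^\top]=\bar AM\bar A^\top,\qquad \bar A=\begin{pmatrix}1&0\\a&A\end{pmatrix},
$$
are therefore bounded above and away from zero. Since $\|M-I\|<\varepsilon\le1/2$, the quantities $A$, $A^{-1}$ and $a$ are bounded.

Next take $r$ large. Uniform integrability gives $W\ge\varepsilon/2$ on a neighborhood of fixed radius around $(\mathrm{Cov}(P)^{1/2},\mathbb E_Pf)$. These two facts prove the first claim. They also show that the loss is bounded, so we may assume that $\delta$ is small.

Choose frames $J$ for $\beta$ and $J'$ for $\beta'$. For any node $i$, the set $I=J\cup J'\cup\{i\}$ is regular. For a large constant $r'$, the matrix $\Sigma=\mathbb E_P[\chi(\eta_I/r')\tilde f\tilde f^\top]$ and its primed version have eigenvalues in $[c,C]$. Write $\tilde\eta_J=H\tilde f$. By (7), each of
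$$
H\Sigma H^\top\qquad\text{and}\qquad(\alpha_i,z_i^\top)\,\Sigma H^\top
$$
is within $C\delta$ of its primed version. The first is at least $cI$, so $H'$ has a bounded inverse. Thus $J$ is itself regular. Multiplying the second expression by the inverse of the first gives $(\alpha_i,z_i^\top)H^{-1}$. Comparing the last $d$ coordinates yields
$$
\|z_i^\top Z_J^{-1}-z_i'^\top (Z_J')^{-1}\|\le C\delta\qquad\text{for all } i. \tag{8}
$$

Let $P_J$ and $P_J'$ be the laws of $\eta_J(f)$ and $\eta_J'(f)$ in the two models. They are images of members of $\mathcal P$ under bounded affine maps with bounded inverses. Their weights $W$ are thus supported in one fixed compact set of pairs $(A,a)$. On that set, the entries of $M$ are expectations of admissible functions. So (1) and (7) give $\|\mathcal S_\chi(P_J)-\mathcal S_\chi(P_J')\|\le C\delta$. Both matrices are at least $cI$, so their square roots also differ by at most $C\delta$.

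By equivariance, $ZZ_J^{-1}\mathcal S_\chi(P_J)^{1/2}$ equals $Z_{\mathcal S_\chi}(\theta)$ up to an orthogonal matrix. The same holds for $\theta'$. Combining this with (8) completes the proof. ∎

### B.3 Nearly unbiased statistics for a candidate design

If $I$ is regular and $\phi$ is admissible, then $\phi(\eta_I(f))$ and $\phi(\eta_I'(f))$ vanish outside a fixed ball $\|f\|\le R_0$.

Given $\beta,\beta',I$, greedily select $2N$ frames for each design, with $N=\lfloor cn\rfloor$. By the deletion argument above, all these frames can be disjoint from each other and from $I$.

For a bounded holomorphic function $g$ on the tube $\{f\in\mathbb C^d:\max_a|\operatorname{Im}f_a|<\rho\}$, let $\|g\|_\rho$ be its supremum norm.

**Lemma B.3.** *Let $0<\rho\le c$, and let $k$ be an integer with $1\le k\le cn\rho^2$. There are an event $\mathcal E$ and statistics $T[g]$, linear in $g$, that depend only on the indicators in the frames selected for $\beta$. They satisfy $T[1]=\mathbf 1_{\mathcal E}$ and the following.*

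*(a) For all data, $|T[g]|\le2\|g\|_\rho\exp\{Ck^2/(n\rho^2)\}$.*

*(b) Under $\beta$, for every $f\in\mathbb R^d$,*
$$|\mathbb E(T[g]\mid f)-\mathbb P(\mathcal E\mid f)\,g(f)|\le Ce^{-k}\|g\|_\rho.$$

*(c) Under any design in $\mathcal B_n$, we have $\mathbb P(\mathcal E\mid f)\ge1-Ce^{-cn}$ for $\|f\|\le R_0$.*

*Proof.* Form a group of nodes $G_0$ from $N$ frames. Form further disjoint groups $G_1,\dots,G_k$ from $\lfloor N/k\rfloor$ frames each. Put
$$
Y_j=\frac1{|G_j|}\sum_{i\in G_j}z_iv_i,\qquad \mu_j(f)=\frac1{|G_j|}\sum_{i\in G_j}z_i\,\sigma(\eta_i(f)).
$$
Each $\mu_j$ is bounded and Lipschitz. It is the gradient of a convex function whose Hessian is uniformly positive definite on each fixed ball. Let $\mathcal E$ be the event that $\mu_0(\hat f)=Y_0$ has a solution with $\|\hat f\|\le R$, for a constant $R$ chosen next. The solution is unique.

*Step 1: proof of (c).* Under any design, if $\|f\|\le R_0$, the inclusion probabilities $p_i$ lie in $[c,1-c]$. For a unit vector $w$, put $t_i=z_i^\top w$. Then
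$$
t_i\{\sigma(Rt_i+\alpha_i)-p_i\}\ge c|t_i|-|t_i|e^{L-R|t_i|}\ge c|t_i|-e^L/R.
$$
The average of $|t_i|$ over $G_0$ is bounded away from zero. For large $R$, it follows that $w^\top\{\mu_0(Rw)-\mathbb E(Y_0\mid f)\}\ge c'>0$ for all unit $w$.

By Hoeffding's inequality, $\|Y_0-\mathbb E(Y_0\mid f)\|<c'$ with probability at least $1-Ce^{-cn}$. On that event, the convex function with gradient $\mu_0-Y_0$ has positive outward derivative on the sphere of radius $R$. Its minimum over the ball is interior, so $\mathcal E$ occurs.

*Step 2: an expansion.* Work on $\mathcal E$, in the polydisc of radius $\rho$ around $\hat f$. Let $h$ be bounded and holomorphic there. Changing one coordinate at a time and applying the Schwarz lemma gives
$$
h(f)-h(\hat f)=\sum_a(f_a-\hat f_a)h_a(f),\qquad \|h_a\|_\infty\le2\|h\|_\infty/\rho.
$$
Also, $\mu_j(f)-\mu_j(\hat f)=K_j(f)(f-\hat f)$, where $K_j$ is the average of $\nabla\mu_j$ along the segment. This holomorphic matrix is within $C\rho$ of $\nabla\mu_j(\hat f)$, so it has a bounded inverse. Hence
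$$
h(f)=h(\hat f)+\sum_a\{\mu_j(f)-\mu_j(\hat f)\}_a\,\bar h_a(f),\qquad\sum_a\|\bar h_a\|_\infty\le C\|h\|_\infty/\rho,
$$
where the holomorphic functions $\bar h_a$ depend linearly on $h$.

Apply this identity to $g$ with $j=1$, to the resulting coefficients with $j=2$, and so on up to $j=k$. We obtain multilinear forms $A_t$, linear in $g$ and depending on the data only through $Y_0$, with $A_0=g(\hat f)$ and
$$
|A_t(x_1,\dots,x_t)|\le\|g\|_\rho(C/\rho)^t\prod_{j\le t}\|x_j\|. \tag{9}
$$
Let $D=\min(1,\|f-\hat f\|)$, so that $\|\mu_j(f)-\mu_j(\hat f)\|\le CD$ for real $f$. Then every real $f$ satisfies
$$
\Big|g(f)-\sum_{t<k}A_t\big(\mu_1(f)-\mu_1(\hat f),\dots,\mu_t(f)-\mu_t(\hat f)\big)\Big|\le2\|g\|_\rho(CD/\rho)^k. \tag{10}
$$
Inside the polydisc, this is the bound on the remainder. Outside it, $D\ge\rho$, and (10) follows from $|g(f)|\le\|g\|_\rho$ and the geometric sum of the bounds (9).

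*Step 3: the statistic and proof of (a).* Let $X_j=Y_j-\mu_j(\hat f)$, and let $\mathcal F$ be the event $\sum_{j=1}^k\|X_j\|^2\le C_2k^2/n$. Define
$$
T[g]=\mathbf 1_{\mathcal E}\Big\{A_0+\mathbf 1_{\mathcal F}\sum_{t=1}^{k-1}A_t(X_1,\dots,X_t)\Big\}.
$$
For $g=1$, all $A_t$ with $t\ge1$ vanish, so $T[1]=\mathbf 1_{\mathcal E}$. On $\mathcal F$, (9) and the arithmetic–geometric mean inequality bound the $t$th term by $\|g\|_\rho(\lambda/t)^{t/2}$, where $\lambda=Ck^2/(n\rho^2)$. Since $(\lambda/t)^{t/2}\le2^{-t}e^\lambda$, part (a) follows.

*Step 4: proof of (b).* Condition on $f$, under $\beta$. The errors $\zeta_j=\|Y_j-\mu_j(f)\|$ are independent. Hoeffding's inequality gives
$$
\mathbb Ee^{cn\zeta_0^2}\le2,\qquad \mathbb Ee^{cn\zeta_j^2/k}\le2\quad(1\le j\le k).
$$
On $\mathcal E$, convexity and the Hessian bound on the ball of radius $R+1$ give $D\le C\zeta_0$. Hence $\|X_j\|\le\zeta_j+C\zeta_0$. A Chernoff bound for $n\zeta_0^2+(n/k)\sum_{j\ge1}\zeta_j^2$ shows that $\mathbb P(\mathcal E\setminus\mathcal F)\le e^{-2k}$ if $C_2$ is large.

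For $t\le k$, we have $\mathbb E\zeta_0^{2t}\le(Ck/n)^t$, and therefore
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{j=1}^t\|X_j\|^2\Big]\le\mathbb E(Ck/n+C\zeta_0^2)^t\le(C'k/n)^t.
$$
Since $k\le cn\rho^2$ with $c$ small, (9) bounds the $L^2$ norm of $\mathbf 1_{\mathcal E}A_t(X_1,\dots,X_t)$ by $e^{-t}\|g\|_\rho$. By Cauchy–Schwarz, deleting $\mathbf 1_{\mathcal F}$ changes the mean of $T[g]$ by at most $e^{-k}\|g\|_\rho$.

After this deletion, independence and multilinearity show that the mean given $Y_0$ is $\mathbf 1_{\mathcal E}$ times the sum in (10). Finally, $\mathbb E(C\zeta_0/\rho)^k\le e^{-k}$. This proves (b). ∎

### B.4 One statistic for two designs

Let $T,\mathcal E$ and $T',\mathcal E'$ come from Lemma B.3 for $\beta$ and $\beta'$. For $\xi\in\mathbb Z^I$, put
$$
u(f)=2\pi\mathrm i\sum_{i\in I}\xi_i\,\sigma(\eta_i(f)),\qquad U=2\pi\mathrm i\sum_{i\in I}\xi_iv_i,
$$
and define $u'$ in the same way from $\beta'$. Set
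$$
\begin{aligned}
\Psi_\xi&=T[e^u]\,T'[1]+\int_0^1\big(U\,T[e^{tu}]-T[ue^{tu}]\big)\,T'[e^{(1-t)u'}]\,dt\\
&=T[1]\,T'[e^{u'}]+\int_0^1T[e^{tu}]\,\big(U\,T'[e^{(1-t)u'}]-T'[u'e^{(1-t)u'}]\big)\,dt.
\end{aligned} \tag{11}
$$
The two lines agree by the fundamental theorem of calculus, applied to $t\mapsto T[e^{tu}]\,T'[e^{(1-t)u'}]$.

For small $\rho$, we have $\|u\|_\rho\le C\|\xi\|$ and $\|e^{tu}\|_\rho\le e^{C_3t\rho\|\xi\|}$, and likewise for $u'$. Lemma B.3(a) gives
$$
|\Psi_\xi|\le B_\xi:=C(1+\|\xi\|)\exp\{C_3\rho\|\xi\|+Ck^2/(n\rho^2)\}.
$$

Given $f$, the statistics $U,T,T'$ are independent because they use disjoint nodes. Under $\beta$, we have $\mathbb E(U\mid f)=u(f)$. By Lemma B.3(b), the main terms in the mean of the first integrand in (11) cancel. Bounding its factor $T'$ by part (a), and enlarging the constant in $B_\xi$, gives
$$
|\mathbb E_\beta(\Psi_\xi\mid f)-\mathbb P_\beta(\mathcal E\cap\mathcal E'\mid f)\,e^{u(f)}|\le e^{-k}B_\xi. \tag{12}
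$$
The second line of (11) gives the same statement under $\beta'$, with $u'$ in place of $u$.

Now suppose that
$$
|\mathbb E_\theta\Psi_\xi-\mathbb E_{\theta'}\Psi_\xi|\le\kappa B_\xi\quad\text{for all regular } I \text{ and } \|\xi\|\le C_1\Lambda_l. \tag{13}
$$
We have $\phi(\eta_I(f))=\sum_\xi\hat\phi(\xi)e^{u(f)}$. Sum the approximations (12) with weights $\hat\phi(\xi)$ over $\|\xi\|\le C_1\Lambda_l$, and integrate over $f$ in each model. Lemma B.1 controls the omitted frequencies. Lemma B.3(c) removes the probability factor on the support of $\phi(\eta_I(f))$, and likewise for $\theta'$. Thus (7) holds with
$$
\delta=(\kappa+2e^{-k})\sup_{I,\phi}\sum_{\|\xi\|\le C_1\Lambda_l}|\hat\phi(\xi)|B_\xi+Cn^{2d+1}e^{-l}+Ce^{-cn}. \tag{14}
$$
The last two terms are $O(e^{-\omega(n)})$.

### B.5 Proofs of Theorems 2.1(b) and 2.2(b)

*Identification.* If $q_\theta=q_{\theta'}$, then (13) holds with $\kappa=0$. Take $\rho$ to be a small constant. Take $k=\lfloor c'n\rfloor$, with $c'$ small enough that Lemma B.3 applies and $Ck^2/(n\rho^2)\le k/2$. By (6), $\Lambda_l=o(n)$. The first term in (14) is therefore at most $e^{-k/2+o(n)}=O(e^{-\omega(n)})$. Lemma B.2 proves Theorem 2.1(b).

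*Estimation with $n$ nodes.* Let $m=m_n$, $k=l$ and $\rho=c'l/\Lambda_l$, where $c'\le1/(C_1C_3)$ is a small constant. By (6),
$$
\frac{k}{n\rho^2}=\frac{\Lambda_l^2}{c'^2\,nl}\longrightarrow0 .
$$
So Lemma B.3 applies, and $k^2/(n\rho^2)=o(\log m)$. The decay in Lemma B.1 cancels the factor $e^{C_3\rho\|\xi\|}$ in $B_\xi$. The sum in (14) is therefore at most $n^Cm^{o(1)}=m^{o(1)}$.

Let $\mathcal N\subset\mathcal B_n$ be an entrywise $m^{-2}$-net with $\log|\mathcal N|\le Cn\log m$. Fix one statistic (11) for each pair of designs in $\mathcal N$, each regular $I$, and each $\|\xi\|\le C_1\Lambda_l$. Set $\kappa=C\sqrt{n\log m/m}$, with $C$ large.

Call a model in $\mathcal N\times\mathcal P$ *feasible* if its expectation of every one of these statistics is within $\kappa B_\xi/2$ of the sample mean. Let $\hat\theta$ be a feasible model, or an arbitrary member of $\Theta_n$ if there is none. The sample space is finite, so this choice is measurable.

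Let $\theta=(\beta,P)$ be the true model. Round its design to the net to obtain $\theta_0=(\beta_0,P)$. Then $\mathrm{TV}(q_\theta,q_{\theta_0})\le Cn/m^2$, and the normalized embeddings change by $O(m^{-2})$ in loss. By Hoeffding's inequality and a union bound, $\theta_0$ is feasible with probability at least $1-1/m$.

On that event, $\theta_0$ and $\hat\theta$ satisfy (13). Equation (14) and Lemma B.2 bound the loss by $m^{-1/2+o(1)}$. The loss is always bounded, so
$$
\sup_{\theta\in\Theta_n}\mathbb E_\theta\,\mathrm{Err}^2\big(Z_{\mathcal S_\chi}(\hat\theta),Z_{\mathcal S_\chi}(\theta)\big)\le m^{-1+o(1)}. \tag{15}
$$

*Estimation with $n'>n$ nodes.* Carry out the whole construction, including the choice of $\mathcal S_\chi$, with $2L$ in place of $L$. Draw a uniformly random set $G$ of $n-1$ nodes. Hoeffding's inequality for sampling without replacement gives $Z_G^\top Z_G\succeq n(2L)^{-2}I_d$, except with probability at most $Ce^{-cn}\le1/m$.

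When this bound holds, every subdesign on $G\cup\{i\}$ with $i\notin G$ lies in the enlarged class. Apply the estimator above to each of them, and let $\ell_i$ be its loss. Fix $i_0\notin G$. Transform each estimate by the orthogonal matrix that best aligns its rows in $G$ with those of the estimate for $i_0$.

The true normalized rows in $G$ have smallest singular value at least $c\sqrt n$. Each fitted orthogonal matrix is therefore within $C(\ell_i+\ell_{i_0})$ of the one obtained by aligning both estimates with the truth. Take row $i$ from its own aligned estimate, and take the rows in $G$ from the estimate for $i_0$. Up to one common orthogonal matrix, row $i\notin G$ has error at most $C\sqrt n\,(\ell_i+\ell_{i_0})$, and each row in $G$ has error at most $\sqrt n\,\ell_{i_0}$.

By (15) and $n=m^{o(1)}$, the mean squared loss is at most $m^{-1+o(1)}$, uniformly in $n'$. The exceptional choices of $G$ contribute $O(1/m)$ because all estimated rows are bounded. This proves Theorem 2.2(b). ∎
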